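# THE BEST WORST-CASE ORDER OF FULL-STEP UNCENTERED REGULARIZED SQP WITH BOUNDED MULTIPLIERS IS √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptively regularized SQP method of Qiu and Chen centers its dual regularization at zero, and switches to stabilized SQP for fast local convergence. We determine how much a better choice of regularization parameters could achieve without this switch. We assume exact Lagrangian Hessians, unit steps, Lipschitz second derivatives and second-order sufficiency at the least-norm multiplier, but no constraint qualification. An explicit schedule converges locally with R-order at least $\sqrt2$. Our main result is a matching lower bound. Given a horizon $N$, a bound on the multipliers and a sufficiently small initial error $\varepsilon$, we construct a problem on which every run that respects the bound has error at least $\varepsilon^{4\cdot 2^{k/2}}$ after $k\le N$ steps. The dimension depends on $N$, but the regularity constants are absolute. The parameters may be nonmonotone and chosen with full knowledge of the problem. In this setting, accuracy $\eta$ costs $(2+o(1))\log_2\log(1/\eta)$ iterations in the worst case, twice as many as suffice for stabilized SQP.

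*2020 Mathematics Subject Classification.* 65K05, 90C30, 90C55, 90C60.

*Key words and phrases.* Regularized SQP, degenerate constraints, quadratic penalty, order of convergence, lower bound.

## 1. Introduction

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives. With $\mathcal L(x,y)=f(x)+y^Tc(x)$, its KKT conditions read $\nabla_x\mathcal L(x,y)=0$ and $c(x)=0$. Newton's system for these equations is singular when $\nabla c$ lacks full column rank. Regularized sequential quadratic programming (SQP) methods replace it by
$$\begin{pmatrix}H_k&\nabla c_k\\ \nabla c_k^T&-v_kI\end{pmatrix}\begin{pmatrix}d_k\\ y_{k+1}\end{pmatrix}=-\begin{pmatrix}\nabla f_k\\ c_k+v_k\hat y_k\end{pmatrix},\qquad H_k=\nabla^2_{xx}\mathcal L(x_k,y_k).\tag{2}$$
Here $v_k>0$ is the regularization parameter, and we call $\hat y_k$ the center.

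The choice $\hat y_k=y_k$ gives stabilized SQP, introduced by Wright [14]. It converges quadratically in the primal-dual space under second-order sufficiency, with no constraint qualification [6, 8]. For equality constraints, noncriticality of the multiplier is enough [9]. Wu, Wang and Hu [15] recently showed that its primal sequence need not converge Q-superlinearly, and gave a correction that makes this sequence Q-quadratic.

The uncentered choice $\hat y_k=0$ gives the primal-dual Newton step for the quadratic penalty function. Fast convergence of penalty methods on regular problems goes back to Gould [7] and Dussault [5]. Armand, Benoist, Omheni and Pateloup [1] proved superlinear convergence of the primal-dual form under standard regularity assumptions, and gave numerical evidence of its value for rank-deficient Jacobians. Izmailov and Solodov [10] estimated the error of solutions of penalty subproblems without constraint qualifications.

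Qiu and Chen [13] build a globally convergent method on the uncentered system. Their parameter is adapted at every iteration, may be found by solving (2) several times, and need not decrease. They observe that their tests on $v_k$ may cause slow convergence, and they change to the center $\hat y_k=y_k$ in their local analysis. This raises the question of whether the slowness is due to their rule for $v_k$ or to the uncentered system itself.

We answer this question for exact Hessians, unit steps and runs whose multipliers obey a prescribed bound. Under second-order sufficiency at the least-norm multiplier, a suitable rule attains order $\sqrt2$ (Theorem 3.2). In the worst case over problems with fixed regularity constants and unrestricted dimension, no rule attains more (Theorem 4.1). We know of no earlier lower bound for this iteration that allows arbitrary, problem-dependent parameters.

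The number $\sqrt2$ has a simple heuristic explanation. Let $e_k$ be the primal error. A step puts an error of size $e_{k-1}^2/v_{k-1}$ into the part of $y_k$ that the KKT conditions do not determine. This error enters $H_k$, where it multiplies a step of length about $v_{k-1}$. So one expects $e_{k+1}\approx e_{k-1}^2$ at best.

A well-informed rule can, however, upset this reasoning. Keeping $e_k^2/v_k$ constant can make successive multiplier errors cancel, and repeating a parameter can make the next step very short. The lower bound must exclude every combination of such devices. We use chains of variables, as in oracle lower bounds [3, 11, 12], and view the iterates as functions of a problem parameter, an idea used for first-order methods in [2]. The new ingredient is a pulse in the leading Taylor coefficients of the iterates, which travels along a chain and cannot be cancelled.

Norms are Euclidean norms and the operator norms they induce. The subscript $k$ counts iterations, so that $c_k=c(x_k)$, and $u_{i,k}$ is the value of the variable $u_i$ at iteration $k$. We write $\theta=\sqrt2$.

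Section 2 states the iteration and the assumptions. Section 3 proves the upper bound, and Section 4 the lower bound. Section 5 discusses the scope of the results.

## 2. Algorithm description

### 2.1. The iteration

We study system (6) of [13] with exact Hessians, unit steps and no primal regularization. The multiplier it returns is used at the next iteration.

> **Algorithm 1 (Uncentered regularized SQP).** Given $(x_0,y_0)$, for $k=0,1,\dots$:
>
> 1. Choose any $v_k>0$.
> 2. Solve (2) with $\hat y_k=0$ for $(d_k,y_{k+1})$.
> 3. Set $x_{k+1}=x_k+d_k$.

A *run* is a finite or infinite sequence satisfying these relations. It is *$M$-bounded* if $\|y_k\|\le M$ throughout.

For a function $\varphi$ of $(x,y)$, let $\langle\varphi\rangle_{k+1}$ denote its linearization at $(x_k,y_k)$, evaluated at $(x_{k+1},y_{k+1})$. A step of Algorithm 1 then reads
$$\langle\nabla_x\mathcal L\rangle_{k+1}=0,\qquad \langle c\rangle_{k+1}=v_ky_{k+1}.\tag{3}$$
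For two coordinates $a$ and $b$, possibly equal, we have
$$\langle ab\rangle_{k+1}=a_{k+1}b_k+a_k(b_{k+1}-b_k).\tag{4}$$

### 2.2. The problem class

Let $x^*$ be a KKT point, $\mathcal Y$ its set of multipliers, and $y^*$ the element of $\mathcal Y$ of least norm.

**Assumption 2.1.** The following hold with a constant $L\ge1$.

- **(A1)** On the ball of radius $1/L$ about $x^*$, the first and second derivatives of $f$ and $c$ are bounded by $L$, and the second derivatives are $L$-Lipschitz. Also $\|y^*\|\le L$.
- **(A2)** $p^T\nabla^2_{xx}\mathcal L(x^*,y^*)p\ge\|p\|^2/L$ whenever $\nabla c(x^*)^Tp=0$.
- **(A3)** Every nonzero singular value of $\nabla c(x^*)$ is at least $1/L$.

Any problem (1) that satisfies second-order sufficiency at $(x^*,y^*)$ satisfies Assumption 2.1 for some $L$. The rank of $\nabla c$ is not restricted.

## 3. Local convergence

We first estimate one step with a general center. The splitting of the multiplier error follows the analysis of stabilized SQP [9, 14].

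**Lemma 3.1.** *Suppose that Assumption 2.1 holds. There is $\kappa\ge1$, depending only on $L$, with the following property. Consider (2) at $(x,y)$ with parameter $v>0$ and center $\hat y$. Let $\bar y$ be the projection of $\hat y$ onto $\mathcal Y$, and put $e=\|x-x^*\|$ and $\omega=\|y-\bar y\|$. Suppose that $\|\bar y-\hat y\|\le L$ and*
$$\max\{e,\ \omega,\ \|\bar y-y^*\|,\ v,\ e^2/v\}\le1/\kappa.$$
*Then the next iterate $(x^+,y^+)$ is uniquely defined, and*
$$\|x^+-x^*\|+\operatorname{dist}(y^+,\mathcal Y)\le\kappa\big(v\|\bar y-\hat y\|+e^2+e\omega+e^3/v\big),\tag{5}$$
$$\|y^+-\bar y\|\le\kappa\big(v+e^2/v\big).\tag{6}$$

*Proof.* Constants $C$ depend only on $L$. Let $A=\nabla c(x)$ and $H=\nabla^2_{xx}\mathcal L(x,y)$, and let $A_*,H_*$ be their values at $(x^*,y^*)$. Put $p=x^+-x^*$. Write $y^+-\bar y=\pi+\chi$ with $\pi\in\operatorname{range}A_*^T$ and $A_*\chi=0$, so that $\|\pi\|=\operatorname{dist}(y^+,\mathcal Y)$. System (2) becomes
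$$Hp+A(\pi+\chi)=r_1,\qquad A^Tp-v(\pi+\chi)=v(\bar y-\hat y)+r_2,$$
where $r_1=H(x-x^*)-\nabla_x\mathcal L(x,\bar y)$ and $r_2=A^T(x-x^*)-c(x)$. Taylor's theorem gives $\|r_1\|\le C(e^2+e\omega)$ and $\|r_2\|\le Ce^2$.

Since $\bar y-\hat y\in\operatorname{range}A_*^T$, projecting the second equation onto the null space of $A_*$ gives
$$\|\chi\|\le C(e^2+e\|p\|)/v.$$
By (A1)–(A3), the map $(p,\pi)\mapsto(H_*p+A_*\pi,\ A_*^Tp)$ on $\mathbb R^n\times\operatorname{range}A_*^T$ has an inverse of norm at most $C$. The remaining equations therefore show that $X=\|p\|+\|\pi\|$ satisfies
$$\begin{aligned}X&\le C\big(v\|\bar y-\hat y\|+e^2+e\omega+e\|\chi\|+X/\kappa\big)\\&\le C\big(v\|\bar y-\hat y\|+e^2+e\omega+e^3/v+X/\kappa\big).\end{aligned}$$
For large $\kappa$ the last term can be absorbed, which proves (5). The same argument with zero right-hand sides shows that the matrix is nonsingular.

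It also follows that $X\le C(v+e)$, and hence $\|\chi\|\le C(e+e^2/v)$. Since $e\le v+e^2/v$, we obtain (6). ∎

For Algorithm 1 we have $\bar y=y^*$. Put $e_k=\|x_k-x^*\|$ and $\omega_k=\|y_k-y^*\|$. After replacing $\kappa$ by $(L+1)\kappa$, the lemma gives
$$e_{k+1}\le\kappa\Big(v_k+e_k\omega_k+\frac{e_k^3}{v_k}\Big),\qquad \omega_{k+1}\le\kappa\Big(v_k+\frac{e_k^2}{v_k}\Big)\tag{7}$$
whenever $e_k$, $\omega_k$, $v_k$ and $e_k^2/v_k$ are at most $1/\kappa$. Let $a=1/(12\kappa^3)$.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $\max\{e_0,\omega_0\}\le\varepsilon$, where $0<\varepsilon<a$. Put $\mu_k=(\varepsilon/a)^{\theta^k}$ and $v_k=a\mu_{k+1}/(3\kappa)$. Then Algorithm 1 is well defined, its run is $(L+1)$-bounded, and for all $k$,*
$$e_k\le a\mu_k,\qquad \omega_k\le\frac{\mu_{k+1}}{3\kappa\mu_k}.$$

*Proof.* Both bounds hold for $k=0$. If they hold for $k$, then $e_k^2/v_k\le3\kappa a\le1/\kappa$, so (7) applies. We have $\mu_k^2=\mu_{k+2}$ and $\mu_k^3\le\mu_{k+1}^2\le\mu_{k+2}$. Hence
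$$e_{k+1}\le\Big(\frac a3+\frac a3+3\kappa^2a^2\Big)\mu_{k+1}\le a\mu_{k+1},\qquad \omega_{k+1}\le\Big(\frac a3+3\kappa^2a\Big)\frac{\mu_{k+2}}{\mu_{k+1}}\le\frac{\mu_{k+2}}{3\kappa\mu_{k+1}}.\qquad∎$$

**Remark 3.3.** Lemma 3.1 also shows that the known quadratic rate of stabilized SQP is uniform over the class. Take $\hat y_k=y_k$ and $v_k=E_k:=e_k+\operatorname{dist}(y_k,\mathcal Y)$. Then $E_{k+1}\le4\kappa E_k^2$ and $\|y_{k+1}-y_k\|\le(2\kappa+1)E_k$. So, from a neighborhood of $(x^*,y^*)$ whose radius depends only on $L$, accuracy $\eta$ is reached in at most $\log_2\log(1/\eta)+O(1)$ steps.

## 4. The lower bound

Our main result is as follows.

**Theorem 4.1.** *Let $N\ge3$ be an integer, $M\ge2$ and $0<\varepsilon<1$. Put*
$$\tau=\min\{\varepsilon,\ M^{-13}(4N+2)^{-91N}\}.$$
*There are a problem with $m\le n\le N^{O(N)}$ that satisfies Assumption 2.1 with $L=2$, and a starting point with $\|x_0-x^*\|=\varepsilon$ and $y_0=y^*$, for which the following holds. Every $M$-bounded run of $K\le N$ steps from this point satisfies*
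$$\|x_K-x^*\|\ \ge\ \tau^{\,4\cdot2^{K/2}}.$$

We construct the problem and then prove the theorem through four lemmas.

### 4.1. The problem

Set
$$s=2N+1,\qquad D=(2s)^N,\qquad \rho=\frac1{MD^7},\qquad \Lambda=\{\rho,2\rho,\dots,4D^2\rho\}.$$
Then $\tau=\min\{\varepsilon,\rho^{13}\}$. The thresholds $\tau_k=\tau^{\theta^k}$ satisfy
$$\tau_{k+2}=\tau_k^2,\qquad \tau_{k+1}\le\rho^5\tau_k.\tag{8}$$

The problem has one shared variable $t$ and many blocks. Each block has its own variables $u=(u_0,\dots,u_N)$. There is one block for each triple $(r,b,\lambda)$, where $r\in\{0,\dots,N\}$, $\lambda\in\Lambda$, and $b=(b_1,\dots,b_{N-1})$ is a selection of variables with
$$b_1\in\{t,u_0\},\qquad b_i\in\{t,u_i\}\quad(2\le i<N).$$
Within such a block, define
$$q_0=\max\{t-\tau_r/2,\,0\}^3,\qquad q_i=u_ib_i\quad(1\le i<N),$$
and
$$g_0=-u_0t^2-u_1q_0,\qquad g_1=t^2+\|u\|^2,\qquad g_i=q_{i-2}+u_ib_{i-1}\quad(2\le i\le N).$$
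The problem is
$$\begin{aligned}\min\quad&\tfrac12(t-1)^2+\sum_{\text{blocks}}\big(\tfrac12\|u\|^2+\lambda g_0\big)\\ \text{s.t.}\quad&t=0,\qquad \lambda g_i=0\quad(1\le i\le N,\ \text{in every block}).\end{aligned}\tag{9}$$
We write $g=(g_1,\dots,g_N)$, and denote the corresponding multipliers by $w=(w_1,\dots,w_N)$. The term $q_0$ will start a pulse, and $g_2,\dots,g_N$ will pass it along. The constraint $\lambda g_1=0$ turns the bound on the multipliers into a lower bound on $v_k$.

Since $(N+1)^22^N\le D$, there are at most $2D^3$ functions $\lambda g_i$, $0\le i\le N$, in all blocks together. Likewise $m\le n\le2D^3+1$. Each $g_i$ vanishes at the origin together with its gradient. On the ball $\|x\|\le2$, its Hessian is bounded by $40$ and is $40$-Lipschitz. The sum of these bounds over all the functions $\lambda g_i$ is at most $\sigma=320/(MD^2)$, and
$$(1+M)\sigma\le640/D^2\le1/21.\tag{10}$$

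The solution of (9) is $x^*=0$. The only nonzero column of $\nabla c(x^*)$ is the gradient of $t$. Thus $y^*=(1,0,\dots,0)$ and $\nabla^2_{xx}\mathcal L(x^*,y^*)=I$. With (10), this verifies Assumption 2.1 for $L=2$.

We start from $t_0=\varepsilon$ and $y_0=y^*$, with all block variables zero. Until the end of Section 4.4, fix an $M$-bounded run of $K\le N$ steps from this point.

### 4.2. Preliminary results

For a given block, let $\xi_k$ be the value of $(t,u)$ at iteration $k$.

**Lemma 4.2.** *For $0\le k<K$, the following hold.*

1. *$\|x_{k+1}\|\le2$, and $H_k$ is positive definite.*
2. *$t_{k+1}>0$. If $t_{k+1}\le1/4$, then $v_k\le2t_{k+1}$.*
3. *$\lambda\|\xi_k\|^2\le2Mv_k$ in every block.*

*Proof.* Assume inductively that $\|x_k\|\le2$. By (10), $\|H_k-I\|\le1/21$. Let $\zeta$ be the total contribution of the terms $\lambda(g_0+w^Tg)$ to $\langle\nabla_x\mathcal L\rangle_{k+1}$. Again by (10),
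$$\|\zeta\|\le\big(2\|x_k\|+\|x_{k+1}\|\big)/21.\tag{11}$$
By (3), each block variable at iteration $k+1$ equals the corresponding component of $-\zeta$. Eliminating the multiplier of the constraint $t=0$ gives
$$t_{k+1}=\frac{v_k}{1+v_k}(1-\zeta_t),$$
where $\zeta_t$ is the $t$-component of $\zeta$. Hence $\|x_{k+1}\|\le1+\|\zeta\|$, and (11) yields $\|\zeta\|\le1/4$. This proves the first claim and shows that
$$\frac34\cdot\frac{v_k}{1+v_k}\le t_{k+1}\le\frac54v_k.$$
If $t_{k+1}\le1/4$, the left inequality gives first $v_k\le1/2$ and then $v_k\le2t_{k+1}$. This proves the second claim.

Applying the estimate (11) to a single block gives
$$\|\xi_{k+1}\|\le t_{k+1}+\big(2\|\xi_k\|+\|\xi_{k+1}\|\big)/21,$$
so $\|\xi_{k+1}\|\le2v_k+\|\xi_k\|/10$. The row of (3) for $\lambda g_1$ now gives
$$Mv_k\ge\lambda\big(\|\xi_k\|^2-2\xi_k^T\xi_{k+1}\big)\ge\lambda\big(\tfrac45\|\xi_k\|^2-8v_k\big).$$
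Since $8\lambda\le1$ and $M\ge2$, the third claim follows. ∎

In particular, the matrix in (2) has inertia $(n,m,0)$ along the run, so the inertia test of [13] would not add primal regularization.

### 4.3. Reduction to a triangular recursion

Treat the numbers $t_k$ and $v_k$ of the run as given, and fix $r$ and $b$. The variables $z=(u,w)\in\mathbb R^s$ of the block $(r,b,\lambda)$ start at $z_0=0$ and satisfy
$$u_{i,k+1}=-\lambda\big\langle\partial_{u_i}(g_0+w^Tg)\big\rangle_{k+1},\qquad w_{i,k+1}=\frac{\lambda}{v_k}\langle g_i\rangle_{k+1}.\tag{12}$$
We consider (12) for all real $\lambda$, always with the same numbers $t_k$ and $v_k$. For $\lambda\in\Lambda$ it describes a part of the actual run.

**Lemma 4.3.** *For each $k\le K$ there are a scalar polynomial $p_k$ and a vector polynomial $P_k$, of degree less than $D$, such that $z_k=P_k(\lambda)/p_k(\lambda)$ for $\lambda\in\Lambda$ and for $\lambda$ near $0$. Moreover, $p_k(0)=1$ and $0<|p_k|\le3$ on $\Lambda$.*

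*Proof.* System (12) has the form $J_kz_{k+1}=\lambda F_k(z_k)$, where $F_k$ is a polynomial map of degree at most two and
$$J_k=\begin{pmatrix}I+\lambda\nabla^2_{uu}(w^Tg)&\lambda\nabla_ug\\-\lambda v_k^{-1}\nabla_ug^T&I\end{pmatrix}$$
is evaluated at iteration $k$. The entries of $J_k$ are affine in $z_k$.

Start from $p_0=1$ and $P_0=0$. Multiply the system by $p_k^2$ and apply Cramer's rule. This defines polynomials $P_{k+1}$ and
$$p_{k+1}=p_k^{2s}\det J_k.$$
A bound $d$ on the degrees becomes $s(2d+1)$, so the degrees at step $k$ are less than $(2s)^k\le D$. At $\lambda=0$ we have $J_k=I$, so $p_k(0)=1$.

Now let $\lambda\in\Lambda$, so that $M\lambda\le4D^{-5}$. Apart from the term $q_0$, each of $g_1,\dots,g_N$ is a quadratic form whose Hessian has norm at most $3$. Hence $\|\nabla_ug\|\le3N\|\xi_k\|$ and $\|\nabla^2_{uu}(w^Tg)\|\le3NM$. Conjugate $J_k$ by $\operatorname{diag}(I,\sqrt{v_k}\,I)$. By Lemma 4.2, the resulting matrix differs from $I$ by at most
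$$3N\big(M\lambda+\lambda\|\xi_k\|/\sqrt{v_k}\big)\le3N\big(M\lambda+\sqrt{2M\lambda}\big)\le\frac{9N}{D^2}\le\frac1{sD}.$$
Thus $0<|\det J_k|\le\exp(1/D)$, and
$$\log|p_k|\le D^{-1}\sum_{j<k}(2s)^j\le1.\qquad∎$$

In (12), neighboring variables act on one another in both directions. The next lemma shows that the run nevertheless dominates a recursion with one-way coupling. Define $U_{i,k}$ and $W_{i,k}$, with zero initial values, by
$$\begin{gathered}U_{0,k+1}=\rho\langle t^2\rangle_{k+1},\qquad U_{1,k+1}=\rho\langle q_0\rangle_{k+1},\\ W_{i,k+1}=\frac{\rho}{v_k}\langle q_{i-2}\rangle_{k+1},\qquad U_{i,k+1}=-\rho\langle W_ib_{i-1}\rangle_{k+1}\qquad(2\le i\le N).\end{gathered}\tag{13}$$
In (13) and in Section 4.4, $u$ is replaced by $U$ in $b_i$ and $q_i$, and products are linearized by (4).

**Lemma 4.4.** *For every $r$ and $b$, all $i$ and all $k\le K$, we have $|U_{i,k}|\le6\|x_k\|$.*

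*Proof.* Give weight $0$ to functions of $t$ and weight $1$ to $\lambda,u_0,u_1,w_1$. Weights add in products. Denoting weight by $\nu$, put
$$\nu(w_i)=1+\nu(q_{i-2}),\qquad \nu(u_i)=1+\nu(w_i)+\nu(b_{i-1})\qquad(2\le i\le N).$$
Linearization preserves weights. We compare each term on the right of (12) with the unknown on the left.

In the equation for $w_i$ with $i\ge2$, the term $\lambda q_{i-2}$ has the same weight as $w_i$, and $\lambda u_ib_{i-1}$ has larger weight. In the equation for $w_1$, the term $\lambda t^2$ has the same weight, and the terms $\lambda u_i^2$ have larger weight.

In the equation for $u_i$, a term of the same weight is $\lambda t^2$ for $i=0$, $\lambda q_0$ for $i=1$, and $-\lambda w_ib_{i-1}$ for $i\ge2$. Every other term has larger weight, because it is of one of three kinds:

- It comes from $g_1$, and is a multiple of $\lambda w_1u_i$.
- It comes from an occurrence of $u_i$ in $q_{j-2}$. It then contains $w_j$, and $\nu(w_j)>\nu(u_i)$.
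- It comes from $u_jb_{j-1}$ with $b_{j-1}=u_i$. It then contains $u_j$, and $\nu(u_j)>\nu(u_i)$.

Rescale each unknown and its equation by dividing by $(\lambda/\rho)^\nu$, where $\nu$ is the weight of that unknown. The resulting system is polynomial in $\lambda$. At $\lambda=0$ it is (13), together with a separate equation for $W_1$. In the order $U_0,U_1,W_1,W_2,U_2,\dots,W_N,U_N$, its matrix at each step is triangular with unit diagonal. Induction on $k$ therefore gives
$$u_{i,k}=(\lambda/\rho)^{\nu}\big(U_{i,k}+o(1)\big)\quad\text{as }\lambda\to0,\qquad \nu=\nu(u_i).$$
Let $P$ be the $u_i$-component of $P_k$. Since $p_k(0)=1$, we conclude that $U_{i,k}=\rho^\nu P^{(\nu)}(0)/\nu!$.

Markov's inequality [4, Section 5.1] states that a polynomial $S$ of degree at most $D$ satisfies $\|S'\|_\infty\le(2D^2/\ell)\|S\|_\infty$ on $[0,\ell]$. For $\ell=4D^2\rho$, the factor is $1/(2\rho)$. Applying the inequality $\nu$ times gives $|U_{i,k}|\le\|P\|_\infty$. Since every point of $[0,\ell]$ lies within $\rho$ of $\Lambda$, it also gives $\|P\|_\infty\le2\max_\Lambda|P|$. Finally, $\max_\Lambda|P|\le3\|x_k\|$ by Lemma 4.3. ∎

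### 4.4. Propagation of a pulse

Problem (9) contains blocks for all pairs $(r,b)$, so we may choose this pair after the run is known.

**Lemma 4.5.** *Either $t_K\ge\tau_K$, or there are $r$, $b$ and $i$ such that $|U_{i,K}|\ge6\tau_{K+4}$.*

*Proof.* Let $r$ be the largest index in $\{0,\dots,K\}$ with $t_r\ge\tau_r$. It exists because $t_0=\varepsilon\ge\tau_0$. Put $j=K-r$. We may assume that $j\ge1$. By (8) and Lemma 4.2,
$$0<t_k<\tau_k\le\rho^5\tau_r,\qquad v_{k-1}\le2t_k\qquad(r<k\le K).\tag{14}$$

*Step 1: exact identities.* Say that a sequence *ends by* $l$ if it vanishes for $l<k\le K$. If a sequence $\alpha$ ends by $l<K$, then (4) shows that $\langle\alpha\beta\rangle$ ends by $l+1$ for any $\beta$, and that
$$\langle\alpha\beta\rangle_{l+1}=\alpha_l(\beta_{l+1}-\beta_l).\tag{15}$$
By (14), $q_0$ and its derivative vanish at $t_k$ for $k>r$. So $\langle q_0\rangle$ ends by $r+1$. Induction in (13) now shows that $U_i$ ends by $r+i$ for $i\ge1$, and that $\langle q_i\rangle$ and $W_{i+2}$ end by $r+i+1$.

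Define
$$\begin{aligned}R_i&=|U_{i,r+i}|&&(1\le i\le j),\\ Q_i&=|\langle q_i\rangle_{r+i+1}|&&(0\le i<j),\\ \Delta_i&=|b_{i,r+i+1}-b_{i,r+i}|&&(1\le i<j).\end{aligned}$$
Within these ranges, (13) and (15) give
$$R_1=\rho Q_0,\qquad Q_i=R_i\Delta_i,\qquad R_{i+2}=\frac{\rho^2Q_i\Delta_{i+1}}{v_{r+i}}.\tag{16}$$
These identities contain only products, so no choice of parameters can produce cancellation in them.

The sequence $U_i$ depends only on $b_1,\dots,b_{i-1}$. We may therefore choose $b_1,\dots,b_{j-1}$ in turn, each so as to maximize $\Delta_i$. The remaining entries of $b$ are arbitrary. With this choice,
$$\Delta_i\ge|t_{r+i+1}-t_{r+i}|\quad(i\ge1),\qquad \Delta_i\ge R_i\quad(i\ge2).\tag{17}$$
We claim that
$$\rho^5Q_i\ge\tau_{r+i+4}\quad(0\le i<j),\qquad \Delta_i\ge2\tau_{r+i+2}\quad(1\le i<j).\tag{18}$$

*Step 2: the cases $i=0,1$.* Put $h=t_r-\tau_r/2$, so that $t_r/2\le h\le t_r$. Since $t_{r+1}\le t_r/8$,
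$$Q_0=h^2(3t_r-3t_{r+1}-h)\ge\tau_r^3/4.$$
If $j\ge2$, then
$$U_{0,r+1}=\rho t_r(2t_{r+1}-t_r)\le-\tfrac34\rho t_r^2,\qquad U_{0,r+2}\ge-\rho t_{r+1}^2\ge-\tfrac14\rho t_r^2.$$
Since $u_0$ is one of the options for $b_1$, we get $\Delta_1\ge\rho\tau_r^2/2$. By (16), $Q_1\ge\rho^2\tau_r^5/8$. On the other hand, $\tau_r\le\rho^{13}$ implies
$$\tau_{r+3}\le\rho^{10}\tau_r^2,\qquad \tau_{r+4}\le\rho^{13}\tau_r^3,\qquad \tau_{r+5}\le\rho^8\tau_r^5.$$
This proves (18) for $i\le1$.

*Step 3: induction.* Assume (18) for $i$ and $i+1$, where $i+2<j$. Put $T=t_{r+i+1}$, so that $v_{r+i}\le2T$.

Suppose first that $\Delta_{i+1}\ge T/2$. Then $R_{i+2}\ge\rho^2Q_i/4$ by (16). With (17), this gives
$$\rho^5Q_{i+2}\ge\rho^5R_{i+2}^2\ge(\rho^5Q_i)^2\ge\tau_{r+i+6}.$$

Suppose next that $\Delta_{i+1}<T/2$. We show that this short step must be followed by a long one. By (17), $t_{r+i+2}>T/2$. By (14) and (18),
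$$t_{r+i+3}<\tau_{r+i+3}\le\Delta_{i+1}/2<T/4.$$
Hence $\Delta_{i+2}\ge T/4$. Using (16), (18) and (8), we obtain
$$Q_{i+2}=\rho^2Q_i\Delta_{i+1}\frac{\Delta_{i+2}}{v_{r+i}}\ge\frac{\rho^2}{4}Q_i\tau_{r+i+3}\ge Q_i\tau_{r+i+4}.$$
Again $\rho^5Q_{i+2}\ge\tau_{r+i+4}^2=\tau_{r+i+6}$.

In both cases, (16) and (17) give $\Delta_{i+2}^2\ge Q_{i+2}\ge4\tau_{r+i+4}^2$. This completes the proof of (18).

*Step 4: conclusion.* If $j=1$, then $R_1=\rho Q_0\ge\rho^{-4}\tau_{K+3}$. If $j\ge2$, then $v_{K-2}\le1$ by (14), so
$$R_j\ge\rho^2Q_{j-2}\Delta_{j-1}\ge2\rho^{-3}\tau_{K+2}\tau_{K+1}.$$
In either case, $|U_{j,K}|=R_j\ge6\tau_{K+4}$. ∎

*Proof of Theorem 4.1.* Take problem (9). By Lemmas 4.4 and 4.5,
$$\|x_K-x^*\|\ge\tau_{K+4}=\tau^{4\cdot2^{K/2}}.\qquad∎$$

### 4.5. Consequences

The two bounds match even when the starting radius is fixed. Fix $L\ge2$, $M\ge L+1$ and $0<\varepsilon<a$. Consider all problems satisfying Assumption 2.1 with this $L$, and all starting points with $\max\{e_0,\omega_0\}\le\varepsilon$. Let $\mathcal N(\eta)$ be the least integer such that, for each such problem and starting point, *some* $M$-bounded run reaches $\|x_k-x^*\|\le\eta$ within $\mathcal N(\eta)$ steps.

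**Corollary 4.6.** *As $\eta\downarrow0$,*
$$2\log_2\log\frac1\eta-O\Big(\log\log\log\frac1\eta\Big)\ \le\ \mathcal N(\eta)\ \le\ 2\log_2\log\frac1\eta+O(1).$$

*Proof.* The upper bound follows from Theorem 3.2. For the lower bound, apply Theorem 4.1 with $N=\max\{3,\mathcal N(\eta)\}$. This gives $\log(1/\eta)\le C\,2^{N/2}N\log N$, where $C$ depends only on $M$ and $\varepsilon$. Take logarithms, and use the upper bound to estimate $\log N$. ∎

In a Hilbert space, one problem serves for all horizons.

**Corollary 4.7.** *Let $M\ge2$ and $0<\varepsilon<1$. There are a problem on $\ell^2$ satisfying Assumption 2.1 with $L=2$, and a starting point with $\|x_0-x^*\|=\varepsilon$ and $y_0=y^*$, such that every infinite $M$-bounded run satisfies*
$$\|x_k-x^*\|\ge\exp\big(-C\,2^{k/2}\,k\log k\big)\qquad(k\ge3),$$
*where $C$ depends only on $M$ and $\varepsilon$. In particular, no such run has R-order greater than $\sqrt2$.*

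*Proof.* Include in (9) the blocks constructed for every $N\ge3$, all sharing the variable $t$. Since $\sum_{N\ge3}640(4N+2)^{-2N}<1/21$, the series converge together with their derivatives, and the total bound $\sigma$ still satisfies $(1+M)\sigma\le1/21$. The proof of Lemma 4.2 does not use the dimension. Lemmas 4.3–4.5 concern only the blocks belonging to one $N$. Apply them with $N=K=k$. ∎

## 5. Final remarks

With exact Hessians, unit steps and a prescribed bound on the multipliers, the best worst-case order of the uncentered iteration is $\sqrt2$. Recentering, as in the local algorithm of [13], is therefore not needed for superlinear convergence under Assumption 2.1. It does, however, at least halve the leading term of the worst-case iteration count, and no tuning of $v_k$ can replace it.

The obstruction comes from degeneracy. If $\nabla c(x^*)$ has full column rank, then $\chi=0$ in Lemma 3.1 and the term $e^3/v$ disappears from (5). The choice $v_k=\kappa(e_k+\omega_k)^2$ then gives quadratic convergence. Problem (9) does not have constant rank near the solution. That condition appears in the global theory of [13], but not in its local theory.

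The lower bound does not cover damped steps, runs that violate the prescribed multiplier bound, or other choices of $H_k$. The last restriction matters: if $H_k$ is evaluated at the exact multiplier $y^*$, then (7) with $\omega_k=0$ and $v_k=e_k^{3/2}$ gives order $3/2$. Our finite-dimensional problems also grow with the horizon. Whether a single finite-dimensional problem can hold every $M$-bounded run to order $\sqrt2$ as $k\to\infty$ is not settled here.

## References

[1] P. Armand, J. Benoist, R. Omheni and V. Pateloup, Study of a primal-dual algorithm for equality constrained minimization, *Comput. Optim. Appl.*, **59** (2014), 405–433.

[2] Y. Arjevani and O. Shamir, On the iteration complexity of oblivious first-order optimization algorithms, in *Proceedings of the 33rd International Conference on Machine Learning*, 2016.

[3] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.*, **178** (2019), 327–360.

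[4] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[5] J.-P. Dussault, Numerical stability and efficiency of penalty algorithms, *SIAM J. Numer. Anal.*, **32** (1995), 296–317.

[6] D. Fernández and M. Solodov, Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems, *Math. Program.*, **125** (2010), 47–73.

[7] N. I. M. Gould, On the convergence of a sequential penalty function method for constrained minimization, *SIAM J. Numer. Anal.*, **26** (1989), 107–128.

[8] W. W. Hager, Stabilized sequential quadratic programming, *Comput. Optim. Appl.*, **12** (1999), 253–273.

[9] A. F. Izmailov and M. V. Solodov, Stabilized SQP revisited, *Math. Program.*, **133** (2012), 93–120.

[10] A. F. Izmailov and M. V. Solodov, Convergence rate estimates for penalty methods revisited, *Comput. Optim. Appl.*, **85** (2023), 973–992.

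[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] S. Qiu and Z. Chen, An adaptively regularized sequential quadratic programming method for equality constrained optimization, *J. Ind. Manag. Optim.*, **16** (2020), 2675–2701.

[14] S. J. Wright, Superlinear convergence of a stabilized SQP method to a degenerate solution, *Comput. Optim. Appl.*, **11** (1998), 253–275.

[15] Y. Wu, Y. Wang and Y. Hu, On primal superlinear convergence of stabilized sequential quadratic programming, preprint, arXiv:2611.36313, 2026.
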